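# On Trading Operator Norm for Frobenius Norm in ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the product of the operator norms of a ReLU network and the product of its Frobenius norms can be made small together. Both enter the Rademacher complexity bound of [Sel23], which is vacuous once their ratio $K$ exceeds the square root of the sample size. We show that on random Boolean inputs, at arbitrary width and depth, the dependence on large $K$ is only $\sqrt{\log\log K}$, and we give a matching construction. As a consequence, there are data in dimension $m$ which a linear function of norm $\sqrt m$ fits, and for which an operator norm product $L\le\sqrt m/2$, down to a constant, is attainable but costs a Frobenius norm product $\exp\exp\Theta(m/L^2+\log m)$.

## 1 Introduction

The capacity of an overparametrized neural network is usually measured through norms of its weight matrices, and two products of norms recur. The product of operator norms bounds the Lipschitz constant, and is the leading factor in the margin bounds of [BFT17, NBS18]. The product of Frobenius norms is controlled by weight decay, and gives bounds with no dependence on the width [NTS15, GRS20].

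Sellke [Sel23] imposed both kinds of constraint at once, and showed that a growing ratio between the two products removes the depth factor from [GRS20]. Recently Shamir [Sha26] replaced the Frobenius product by a sum over adjacent layers. He proved that $\widetilde O(\varepsilon^{-4}\sum_d\|W_d\|_F^2\|W_{d+1}\|_F^2)$ samples suffice when all operator norms are at most $1$. Magen and Shamir [MS23] need the Frobenius norm of the first layer only, but depend on it exponentially. With $n$ samples, all these bounds can become vacuous at a ratio of $\sqrt n$. For worst-case inputs this cannot be helped, since two wide layers of bounded operator norm can shatter arbitrarily many points [VSS22].

We ask how the two constraints interact. If some network fits the data with a small Frobenius product, and another with a small operator product, how well can a single network do in both respects? The bounds above cannot force the Frobenius product to be more than polynomial in $n$. We show that on random inputs it can be exponential in a power of $n$, and we determine the trade-off on a doubly logarithmic scale.

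The answer comes from matching bounds on the Rademacher complexity in the range where the earlier estimates say nothing. For the upper bound we define a version of noise sensitivity on the sample, and show that a ReLU layer barely increases it. For the lower bound we make the data orthogonal in many small steps, each with a loss quadratic in its size.

Two other lines of work concern the cost of a small Lipschitz constant. The law of robustness [BS21] forces a robust interpolant to have many parameters, which is no restriction at unlimited width. Limits on the expressiveness of ReLU networks with unit operator norms go back to [ALG19], and [Hua27] shows that they need depth $\Omega(1/\varepsilon)$ to certify robustness radii to within $\varepsilon$. These last results concern an operator product almost equal to the Lipschitz constant, whereas we allow a large factor between the two.

### 1.1 Problem Formulation and Main Results

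We consider scalar-valued networks
$$f(x)=W_D\,\sigma(W_{D-1}\,\sigma(\cdots W_1x))$$
of arbitrary widths, where $\sigma(z)=\max(z,0)$ acts on each coordinate. As in [Sel23], let $\mathcal F_D$ be the class with $\|W_d\|_{\rm op}\le M_{\rm op}(d)$ and $\|W_d\|_F\le M_F(d)$, where $M_{\rm op}(d)\le M_F(d)$. Let $P_{\rm op}(d)$ and $P_F(d)$ be the products of the first $d$ bounds, and put $R(d)=P_{\rm op}(d)/P_F(d)\le1$. By [Sel23, Theorem 1], the Rademacher complexity of $\mathcal F_D$ on any $n$ points of the unit ball is at most
$$15\,n^{-1/2}P_F(D)\sqrt{\textstyle\sum_{d=0}^{D-1}R(d)}.\tag{1.1}$$

We constrain only the two products. For $D,K\in[1,\infty]$, let $\mathcal G(D,K)$ consist of all networks of depth at most $D$ with
$$\prod_d\|W_d\|_{\rm op}\le1,\qquad\prod_d\|W_d\|_F\le K.$$
Thus $\mathcal F_D\subseteq P_{\rm op}(D)\cdot\mathcal G(D,1/R(D))$.

The inputs $x_1,\dots,x_n$ are independent and uniform on $\mathcal X=\{\pm m^{-1/2}\}^m$. With independent uniform signs $\epsilon_i$, set
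$$\overline{\mathcal R}_n(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\frac1n\sum_{i=1}^n\epsilon_if(x_i).$$
The letters $c,C$ denote positive absolute constants. Throughout, $n$ exceeds a large absolute constant and $m\ge36\log n$. We write
$$\nu=\log\frac m{\log n}\ge\log36,\qquad k=\frac{\log n}{\nu}.$$
Up to a constant factor, $k$ is the degree at which polynomials on $\mathcal X$ have $n$ coefficients. By Hoeffding's inequality, with probability at least $1-1/n$,
$$|x_i^\top x_j|\le\sqrt{6\log(n)/m}\le e^{-\nu/4}\qquad\text{for all }i\ne j.\tag{1.2}$$
The points are then at mutual distance at least $1$, so a Lipschitz bound alone does not prevent overfitting.

**Theorem 1.** *Let $\Delta=\min\{D,\log(Kn)\}$. Then*
$$\overline{\mathcal R}_n(\mathcal G(D,K))\le C\min\left\{1,\sqrt{\frac{\log(2\Delta)}k}\right\}.$$
*The reverse inequality, with $c$ in place of $C$, holds if $\Delta\ge(\log n)^{20}$. It also holds if $K=\infty$ and $D\ge C(1+k)^{16}$.*

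For $\mathcal F_D$, this is a bound at the scale $P_{\rm op}(D)$ in which $R(D)$ appears only under two logarithms. We may even drop the Frobenius constraint. For large $m$, the complexity of $\mathcal G(D,\infty)$ falls below $\varepsilon$ after $m^{O(\log(2D)/\varepsilon^2)}$ samples, and this exponent has the right order when $\varepsilon\le c$ and $D\ge\varepsilon^{-C}$.

To state the trade-off, label each $x_i$ by the sign $y_i$ of its first coordinate. Define
$$K^*(L)=\inf\Big\{\prod_d\|W_d\|_F\ :\ \prod_d\|W_d\|_{\rm op}\le L,\ \ y_if(x_i)\ge1\text{ for all }i\Big\},$$
where all depths and widths are allowed. A linear function shows that $K^*(\sqrt m)\le\sqrt m$.

**Theorem 2.** *For each $1280\le L\le\sqrt m/2$, with probability at least $1-2/n$,*
$$c\Big(\frac k{L^2}+\log\log n\Big)\le\log\log K^*(L)\le C\Big(\frac k{L^2}+\log\log n\Big).$$

Taking $n=\lfloor e^{m/36}\rfloor$ gives the statement in the abstract. These data can be fit with Frobenius product $\sqrt m$, or with constant operator product. Every network of the second kind has a Frobenius product doubly exponential in $m$.

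## 2 Main Argument

We first ignore the Frobenius norms and prove upper and lower bounds in terms of depth. In Subsection 2.3 we convert between depth and Frobenius norm, and deduce Theorems 1 and 2.

### 2.1 An Upper Bound at Each Depth

**Theorem 3.** *For every integer $D\ge1$, we have $\overline{\mathcal R}_n(\mathcal G(D,\infty))\le C\sqrt{\log(2D)/k}$.*

Functions of small noise sensitivity are close to low-degree polynomials [KOS04]. Noise sensitivity is a Dirichlet form, so it cannot increase under $\sigma$. The difficulty is that it compares nearby inputs, and the sample has no nearby pairs. We therefore define it through empirical Fourier coefficients.

Since $|f|\le1$ on $\mathcal X$, we may assume that $k\ge80$ and $D\le e^r$, where $r=\lfloor k/40\rfloor$. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mathcal X)$ under the uniform measure. On $\mathbb R^n$, write $\langle g,h\rangle_n=\frac1n\sum_ig_ih_i$ and let $\|\cdot\|_n$ be the associated norm. A function on $\mathcal X$ gives a vector in $\mathbb R^n$ by evaluation on the sample.

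Let $V$ be the space of polynomials of degree at most $r$ on $\mathcal X$, and let $\Pi$ be the orthogonal projection onto it. As $m/k=\nu e^\nu$, its dimension satisfies
$$N\le(40em/k)^{k/40}\le e^{3\nu k/40}\le n^{1/12}.$$
For $g\in\mathbb R^n$, define $\hat g\in V$ by $\langle\hat g,\phi\rangle=\langle g,\phi\rangle_n$ for all $\phi\in V$. Expanding in the characters of the cube gives $\mathbb E\|\hat\epsilon\|^2=N/n$, and also $\|\phi\|_\infty\le\sqrt N\|\phi\|$ for $\phi\in V$.

The function $z\mapsto\sigma(z)^2$ is $2\sqrt N$-Lipschitz on $[-\sqrt N,\sqrt N]$. Symmetrization and the contraction lemma [LT91, Theorem 4.12] therefore give
$$\mathbb E\sup_{\phi\in V,\ \|\phi\|\le1}\big|\|\sigma(\phi)\|_n^2-\|\sigma(\phi)\|^2\big|\le8\sqrt N\,\mathbb E\|\hat\epsilon\|\le8N/\sqrt n.$$
Put $\eta=n^{-1/8}$. By Markov's inequality, with probability at least $1-8n^{-1/6}$,
$$\big|\|\sigma(\phi)\|_n^2-\|\sigma(\phi)\|^2\big|\le\eta^2\|\phi\|^2\qquad\text{for all }\phi\in V.\tag{2.1}$$
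Fix a sample with this property. Applying it to $\pm\phi$, and then using $\|\hat g\|^2=\langle g,\hat g\rangle_n$, we obtain
$$\|\phi\|_n^2\le(1+\eta)\|\phi\|^2,\qquad\|\hat g\|^2\le(1+\eta)\|g\|_n^2.\tag{2.2}$$

Let $\rho=(2D)^{-1/r}$. The noise operator $T_\rho$ multiplies the degree $j$ part of a function by $\rho^j$. It is an averaging operator, so it preserves non-negativity [OD14, Chapter 2]. Define the *energy* of $g\in\mathbb R^n$ by
$$\mathcal E(g)=(1+\eta)\|g\|_n^2-\langle\hat g,T_\rho\hat g\rangle.$$
This is a quadratic form, and by (2.2),
$$\mathcal E(g)\ge(1+\eta)\|g\|_n^2-\|\hat g\|^2\ge0.\tag{2.3}$$

**Lemma 4.** *Under (2.1), every $g\in\mathbb R^n$ satisfies*
$$(1-\rho^r)\,\mathcal E(\sigma(g))\le\mathcal E(g)+5\eta\|g\|_n^2.$$

*Proof.* We first show that for each non-negative $h\in\mathbb R^n$ there is a non-negative function $\tilde h$ on $\mathcal X$ with
$$\|\tilde h\|\le\|h\|_n,\qquad\|\Pi\tilde h-\hat h\|\le\eta\|h\|_n.\tag{2.4}$$
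Normalize so that $\|h\|_n=1$. The set
$$\{\Pi\psi+e\ :\ \psi\ge0,\ \|\psi\|\le1,\ e\in V,\ \|e\|\le\eta\}$$
is compact and convex in $V$, and its support function at $\phi\in V$ is $\|\sigma(\phi)\|+\eta\|\phi\|$. It contains $\hat h$, because (2.1) gives
$$\langle\hat h,\phi\rangle=\langle h,\phi\rangle_n\le\|\sigma(\phi)\|_n\le\|\sigma(\phi)\|+\eta\|\phi\|.$$
This proves (2.4). It follows that $\|\hat h\|^2\le\|\Pi\tilde h\|^2+3\eta\|h\|_n^2$, and hence by (2.3),
$$\|\tilde h-\Pi\tilde h\|^2\le(1+3\eta)\|h\|_n^2-\|\hat h\|^2\le\mathcal E(h)+2\eta\|h\|_n^2.\tag{2.5}$$

Apply this to $g_\pm=\sigma(\pm g)$, which satisfy $\|g_+\|_n^2+\|g_-\|_n^2=\|g\|_n^2$. By non-negativity, (2.4) and (2.5),
$$\begin{aligned}0\le2\langle\tilde g_+,T_\rho\tilde g_-\rangle&\le2\langle\Pi\tilde g_+,T_\rho\Pi\tilde g_-\rangle+\rho^r\sum_\pm\|\tilde g_\pm-\Pi\tilde g_\pm\|^2\\&\le2\langle\hat g_+,T_\rho\hat g_-\rangle+3\eta\|g\|_n^2+\rho^r\big(\mathcal E(g_+)+\mathcal E(g_-)\big)+2\eta\|g\|_n^2.\end{aligned}$$
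Since $\langle g_+,g_-\rangle_n=0$, we conclude that
$$\begin{aligned}\mathcal E(g)&=\mathcal E(g_+)+\mathcal E(g_-)+2\langle\hat g_+,T_\rho\hat g_-\rangle\\&\ge(1-\rho^r)\big(\mathcal E(g_+)+\mathcal E(g_-)\big)-5\eta\|g\|_n^2.\end{aligned}$$
The lemma follows because $\mathcal E(g_-)\ge0$. ∎

*Proof of Theorem 3.* Assume (2.1) and let $f\in\mathcal G(D,\infty)$. By homogeneity we may take $\|W_d\|_{\rm op}\le1$ for every $d$. View each neuron as a vector $g\in\mathbb R^n$. In each layer, before or after the ReLU, the values $\|g\|_n^2$ sum to at most $1$. We track the sum of the energies.

The input coordinates are $m^{-1/2}\chi_j$, where the $\chi_j$ are the characters of degree one. Since $\langle\hat\chi_j,\chi_j\rangle=\|\chi_j\|_n^2=1$, we have $\langle\hat\chi_j,T_\rho\hat\chi_j\rangle\ge\rho$. The input thus has total energy at most $1-\rho+\eta$.

By (2.3) we can write $\mathcal E(g)=\|Mg\|_2^2$ for some matrix $M$. A layer whose neurons are the rows of $H$ has total energy $\|HM^\top\|_F^2$, which multiplication by $W_d$ cannot increase. Lemma 4 handles each of the at most $D-1$ ReLU layers. As $(1-\rho^r)^D=(1-\frac1{2D})^D\ge\frac12$,
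$$\mathcal E(f)\le2(1-\rho+5D\eta)\le\frac{2\log(2D)}r+10D\eta\le\frac{C\log(2D)}k.$$
The last step used $D\le e^r\le n^{1/100}$ and $k\le\log n$.

Next, (2.2) and (2.3) give $\|\hat f\|^2\le2$ and
$$\|f-\hat f\|_n^2=\|f\|_n^2-2\|\hat f\|^2+\|\hat f\|_n^2\le\mathcal E(f)+2\eta.$$
Therefore, simultaneously for all such $f$,
$$\langle\epsilon,f\rangle_n\le\|f-\hat f\|_n+\langle\hat\epsilon,\hat f\rangle\le C\sqrt{\log(2D)/k}+2\|\hat\epsilon\|.$$
In expectation, the last term and the failure of (2.1) together contribute at most $2\sqrt{N/n}+8n^{-1/6}\le Ck^{-1/2}$. ∎

### 2.2 A Matching Construction

**Theorem 5.** *There is an absolute constant $C_0$ with the following property. Suppose (1.2) holds, and let $0<\gamma\le1/1280$ and $y\in\{\pm1\}^n$. Then some network of depth at most*
$$D_\gamma=C_0(1+k)^8e^{C_0\gamma^2k}$$
*satisfies $f(x_i)=\gamma y_i$ for all $i$, with $\|W_d\|_{\rm op}\le1$ and $\|W_d\|_F\le\sqrt n$ for all $d$.*

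We describe the network by the Gram matrices of its layers. For symmetric $n\times n$ matrices, write $A\to B$ if there are finitely many vectors $z_j\in\mathbb R^n$ with
$$\sum_jz_jz_j^\top\preceq A,\qquad\sum_j\sigma(z_j)\sigma(z_j)^\top\succeq B.$$
By homogeneity, the sums may include expectations over finitely many outcomes. Arrows can be added and multiplied by positive numbers. They remain valid if $A$ is increased or $B$ is decreased in the semidefinite order. If $A$ is *completely positive*, meaning a sum of matrices $ww^\top$ with $w\ge0$, then $A\to A$.

An arrow can be realized by one layer. Indeed, if $H$ and $Z$ have $n$ columns and $Z^\top Z\preceq H^\top H$, then $W=ZH^+$ satisfies $WH=Z$, where $H^+$ is the pseudoinverse. This matrix has operator norm at most $1$ and rank at most $n$, so $\|W\|_F\le\sqrt n$. It thus suffices to find a short chain of arrows from the input Gram matrix $t=(x_i^\top x_j)_{i,j}$ to $\gamma^2yy^\top$. The same factorization then supplies the output layer.

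From here to the end of the subsection, polynomials in vectors or in $n\times n$ matrices are evaluated entrywise, apart from outer products such as $zz^\top$. In particular $1$ has all entries equal to one, while $I$ is the identity matrix. Each $t^a$ is positive semidefinite by the Schur product theorem. Put $s=(1+t)/2$, so that $s_{ij}$ is the fraction of coordinates on which $x_i$ and $x_j$ agree.

**Lemma 6.** *Let $a,a',j\ge0$ and $h\ge1$ be integers, and let $\theta>0$. Then $s^a$ is completely positive, and*
$$t\to\tfrac12s,\qquad I\to\tfrac18yy^\top,\qquad s^a+s^{a'}\to\tfrac14s^{a+a'},\tag{2.6}$$
$$(1+\theta^2)\,s^j(1+s^a)^h-2\theta\,s^j(1-s^a)^h\ \to\ s^j(1+s^a)^h.\tag{2.7}$$

*Proof.* Choose $a$ coordinates independently and uniformly, and partition the sample by its values on them. The matrix $s^a$ records the probabilities of lying in a common cell, so it is completely positive. Giving each cell an independent uniform sign produces a random vector $\xi\in\{\pm1\}^n$ with $\mathbb E\xi=0$ and $\mathbb E\xi\xi^\top=s^a$.

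For the first arrow, take the $m$ input coordinates, each multiplied by $\pm2^{-1/2}$.

For the second, let $e_\pm$ be the indicator vector of $\{i:y_i=\pm1\}$. Use the vectors $\zeta e_+$ and $\zeta e_-$, with $\zeta$ uniform in $\{\pm1\}^n$. After the ReLU, the Gram matrix dominates $\frac14(e_+e_+^\top+e_-e_-^\top)=\frac18(1+yy^\top)$.

For the third, take $z=\xi+\xi'$, where $\xi'$ is independent of $\xi$ and built from $a'$. Then $\sigma(z)=\frac12(1+\xi)(1+\xi')$, whose second moment matrix is $\frac14(1+s^a)(1+s^{a'})\succeq\frac14s^{a+a'}$.

For (2.7), take independent copies $\xi_1,\dots,\xi_h$ of $\xi$, and set $u=\prod_l(1+\xi_l)$ and $v=\prod_l(1-\xi_l)$. These are non-negative vectors with disjoint supports, and
$$\mathbb Euu^\top=\mathbb Evv^\top=(1+s^a)^h,\qquad\mathbb Euv^\top=(1-s^a)^h.$$
Write $s^j=\sum_www^\top$ with $w\ge0$, and use the vectors $z=w(u-\theta v)$. They satisfy $\sigma(z)=wu$, which gives (2.7). ∎

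The arrow (2.7) changes the Gram matrix by a term of order $\theta$, while using up only a $\theta^2$ fraction of an auxiliary matrix. We will repeat it $\theta^{-2}$ times. This is the mechanism of the quantum Zeno effect, and the reuse of the auxiliary matrix resembles the use of catalysts in [BY23].

*Proof of Theorem 5.* The output can always be scaled down, so we may assume $\gamma\ge(1+k)^{-1/2}/1280$. Let $b$ be the largest power of two not exceeding $(40\gamma)^{-2}$. Let $\tau\ge2$ be the smallest power of two for which $\ell:=b\tau\ge100k$. Then
$$b\ge2^{10},\qquad2^{11}\le\ell\le C(1+k),\qquad\tau\le2+C\gamma^2k.\tag{2.8}$$

*Step 1: creating the powers of $s$.* Write $\Sigma_j=\sum_{a=0}^js^a$ and $S=\ell^{-4}\Sigma_\ell$. Sum the last arrow of (2.6) over the pairs $(\lfloor a/2\rfloor,\lceil a/2\rceil)$ with $0\le a\le2j$. Each power of $s$ is used at most four times, so $\Sigma_j\to\Sigma_{2j}/16$. Also $\Sigma_1=1+s\preceq3s$.

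Begin with $t\to s/2$. Keep half of this matrix unchanged, and apply $\log_2\ell$ doublings to the other half. After $1+\log_2\ell$ arrows we reach
$$\tfrac14s+\tfrac1{12}S\succeq\tfrac1{24}(s+2S).\tag{2.9}$$

*Step 2: choosing the direction of motion.* Let $p=s^b$ and define
$$Q_\pm=\sum_{a\in\{1,2,4,\dots,b/2\}}\frac{(1\pm s^a)^2}{2a}+\frac1b\sum_{0\le j<\tau/2}\binom\tau j\Big(\frac12-\frac j\tau\Big)p^j(1\pm p)^{\tau-j}.$$
We claim that
$$s+S+Q_-\succeq\frac I{4b}.\tag{2.10}$$
The identity $\frac{s^a}a+\frac{(1-s^a)^2}{2a}=\frac{1+s^{2a}}{2a}$ shows that $s$ plus the first sum in $Q_-$ equals $1-\frac1b+\frac pb$. For the second sum, use the binomial mean
$$\sum_{j=0}^\tau\binom\tau j\Big(\frac j\tau-\frac12\Big)p^j(1-p)^{\tau-j}=p-\frac12.$$
Together these give
$$s+Q_-=1-\frac1{2b}+\frac qb,\qquad q=\sum_{\tau/2<j\le\tau}\binom\tau j\Big(\frac j\tau-\frac12\Big)p^j(1-p)^{\tau-j}.$$
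So (2.10) will follow from $q+S\succeq I/4$.

As a polynomial in $p$, $q$ contains only powers $p^j$ with $j>\tau/2$. The absolute values of its coefficients sum to at most $3^\tau\le e^{\ell/32}$. In turn, the coefficient of $t^a$ in $p^j$ is the probability that a $\mathrm{Binomial}(bj,\frac12)$ variable equals $a$. Since $bj\ge\ell/2$, Hoeffding's inequality shows that this variable is at most $\ell/8$ with probability at most $e^{-\ell/16}$. Hence $q=\sum_a\alpha_at^a$ with
$$\sum_a\alpha_a=\frac12,\qquad\sum_a|\alpha_a|\le e^{\ell/32},\qquad\sum_{a\le\ell/8}|\alpha_a|\le e^{-\ell/32}\le\ell^{-5}.$$

For $a\le\ell/8$ we have $s^{2a}\succeq4^{-a}\binom{2a}at^a\succeq t^a/\ell$. Therefore
$$S+\sum_{a\le\ell/8}\alpha_at^a\succeq0.$$
The remaining matrix $\sum_{a>\ell/8}\alpha_at^a$ has diagonal entries at least $3/8$. By (1.2), its other entries have absolute value at most
$$e^{\ell/32}e^{-\nu\ell/32}\le e^{-\nu\ell/48}\le n^{-2},$$
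where we used $\nu\ge3$ and $\ell\ge100k$. By Gershgorin's theorem it dominates $I/4$. This proves (2.10).

*Step 3: iterating.* The matrix $Q_+$ is a polynomial in $s$ of degree at most $\ell$. Its coefficients are non-negative and sum to at most $4+3^\tau/2\le3^\tau$. Setting $\theta=3^{-\tau}\ell^{-4}$, we get $\theta Q_+\preceq S$. Define
$$A=s+S+\tfrac\theta2Q_+\preceq s+2S,\qquad G=\frac I{4b}.$$

Summing instances of (2.7) gives $(1+\theta^2)Q_+-2\theta Q_-\to Q_+$. Multiply this by $\theta/2$, and add the completely positive matrix $s+S+\theta^2G$ to both sides:
$$(1+\theta^2)\tfrac\theta2Q_++s+S+\theta^2(G-Q_-)\ \to\ A+\theta^2G.$$
By (2.10), the left side is dominated by $(1+\theta^2)A$. With $\lambda=(1+\theta^2)^{-1}$, we have shown that
$$A\to\lambda A+(1-\lambda)G.$$
Since $G\to G$, a chain of $j$ arrows leads from $A$ to $\lambda^jA+(1-\lambda^j)G$. For $j=\theta^{-2}$, this dominates $G/2$.

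Starting from (2.9), we thus reach $I/(192b)$. The second arrow of (2.6) then gives $yy^\top/(1536b)\succeq\gamma^2yy^\top$. Including the output layer, the depth is $3+\log_2\ell+9^\tau\ell^8$, which is at most $D_\gamma$ by (2.8). ∎

### 2.3 Optimizing the Choice of Depth

The network of Theorem 5 has Frobenius product at most $n^{D_\gamma/2}$. In the other direction, a Frobenius product $K$ supports a useful depth only of order $\log K$ at fixed accuracy. This is the rank-one truncation argument of [GRS20], which we include in the form we need.

**Lemma 7.** *Let $0<\gamma<1$, $1\le K<\infty$ and $D'=1+\lceil4\gamma^{-2}\log(K/\gamma)\rceil$. Then*
$$\overline{\mathcal R}_n(\mathcal G(\infty,K))\le\gamma+2\,\overline{\mathcal R}_n(\mathcal G(D',K)).$$

*Proof.* We show that each $f\in\mathcal G(\infty,K)$ is within $\gamma$ on $\mathcal X$ of a member of $2\,\mathcal G(D',K)$. This is clear if its depth is at most $D'$ or its operator product is at most $\gamma$.

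Otherwise the ratios $\|W_d\|_F/\|W_d\|_{\rm op}\ge1$ have product at most $K/\gamma$. Some $d<D'$ then satisfies
$$\|W_d\|_F^2/\|W_d\|_{\rm op}^2\le e^{\gamma^2/2}\le1+\gamma^2.$$
The second singular value of $W_d$ is at most $\gamma\|W_d\|_{\rm op}$. So replacing $W_d$ by its best rank-one approximation $uv^\top$, with $\|u\|_2=1$, changes $f$ by at most $\gamma$.

Let $g$ be the network with layers $W_1,\dots,W_{d-1},v^\top$. By homogeneity, the modified function is $\beta_+\sigma(g)+\beta_-\sigma(-g)$ with $|\beta_\pm|\le\prod_{j>d}\|W_j\|_{\rm op}$. This is a network of depth $d+1$, and each of its norm products is at most twice that of $f$. ∎

*Proof of Theorem 1.* For the upper bound we may assume $k>1$. Theorem 3 gives the bound in terms of $D$. For the bound in terms of $K$, apply Lemma 7 with $\gamma=k^{-1/2}$, and then Theorem 3 at depth $D'\le2+4\log^2(Kn)$.

For the lower bound, take
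$$\gamma=\min\Big\{\frac1{1280},\sqrt{\frac{\log\Delta}{2C_0k}}\Big\},\qquad\text{so that}\qquad D_\gamma\le C_0(1+k)^8\sqrt\Delta.$$
If $\Delta\ge(\log n)^{20}$, then $D_\gamma\log n\le\Delta$ and $K\ge n$. Hence $D_\gamma\le D$ and $n^{D_\gamma/2}\le\sqrt{Kn}\le K$. If instead $K=\infty$ and $D\ge C_0^2(1+k)^{16}$, then again $D_\gamma\le D$.

In both cases the networks of Theorem 5 belong to $\mathcal G(D,K)$. Choosing $y=\epsilon$ on the event (1.2) gives $\overline{\mathcal R}_n(\mathcal G(D,K))\ge(1-1/n)\gamma$. ∎

*Proof of Theorem 2.* Since $K^*$ is non-increasing, it suffices to prove the upper bound for $L\le n$. On the event (1.2), apply Theorem 5 with $\gamma=1/L$ and multiply the output by $L$. This gives $K^*(L)\le Ln^{D_\gamma/2}$, whose double logarithm is at most $C(k/L^2+\log\log n)$.

For the lower bound, let $\mathcal H$ be any class of networks with operator product at most $\min\{L,n^{1/4}\}$ and with $\overline{\mathcal R}_n(\mathcal H)\le1/8$. Flipping the first coordinate moves a point of $\mathcal X$ by $2/\sqrt m$, so every $f\in\mathcal H$ has
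$$\mathbb E[y_1f(x_1)]\le L/\sqrt m\le1/2.$$
Symmetrization gives $\mathbb E\sup_{f\in\mathcal H}\langle y,f\rangle_n\le3/4$. Changing one sample point moves this supremum by at most $2n^{-3/4}$. By the bounded differences inequality [BLM13, Theorem 6.2], some member of $\mathcal H$ fits the data with probability at most $e^{-\sqrt n/32}$. We apply this to two classes.

First, take the networks with operator product at most $L$ and Frobenius product at most $n^{1/5}$. They lie in $n^{1/5}\mathcal G(\infty,1)$. Writing $f=\sigma(f)-\sigma(-f)$ expresses each member of $\mathcal G(D',1)$ as a difference of two members of $\mathcal F_{D'+1}$, with all norm bounds equal to $1$. So (1.1) and Lemma 7 with $\gamma=n^{-1/4}$ give
$$\overline{\mathcal R}_n(\mathcal G(\infty,1))\le Cn^{-1/4}\sqrt{\log n}.$$
Our class therefore has complexity at most $1/8$. Outside the exceptional event, $K^*(L)\ge n^{1/5}$, and so $\log\log K^*(L)\ge\frac12\log\log n$.

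Second, fix a small absolute constant $c_1$. If $c_1k/L^2\le2\log\log n$, the proof is already complete. Otherwise $L\le n^{1/4}$, and we define $K$ by
$$2\log(Kn)=e^{c_1k/L^2}.$$
The right side exceeds $\log^2n$, so $\log K\ge\frac14e^{c_1k/L^2}$. By Theorem 1, the class $L\cdot\mathcal G(\infty,K)$ has complexity at most $C\sqrt{c_1}\le1/8$. Outside a second exceptional event, $K^*(L)\ge K$, and so $\log\log K^*(L)\ge c_1k/(2L^2)$.

The total failure probability is at most $1/n+2e^{-\sqrt n/32}\le2/n$. ∎
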